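\documentclass[leqno,oneside]{amsart}
\usepackage{amsmath,amssymb,amsthm,geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{question}[theorem]{Question}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}

\newcommand{\F}{\mathbb{F}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PG}{\mathrm{PG}}
\newcommand{\spn}[1]{\langle #1\rangle}

\begin{document}

\title{Subfields and the lower bound for the length of minimal codes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $m(k,q)$ be the least length of a minimal code of dimension $k$ over $\F_q$. The asymptotic lower bounds in the literature have the form $(q+O(1))k$, while the upper bound is close to $2qk$ for large $q$.

Let $\theta(q)$ be the minimum of $1/r+1/s$ over all ways of writing $q=r^s$. We prove that $m(k,q)\geq(1+c\,\theta(q))qk$ for $k\geq C\theta(q)^{-2}$, where $c,C>0$ are absolute constants. For large $k$, this raises the bounded term to one of order at least $q\log\log q/\log q$ over every field, and to one of order $q$ when $q=2^h$ with $h$ prime, or when $\F_q$ has bounded degree over its prime field. We also show that, up to the value of $c$, nothing better follows from the known bounds on the smallest and largest weights of a minimal code.
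\end{abstract}

\maketitle

\section{Introduction}

A linear code is minimal when no support of a nonzero codeword strictly contains another. Such codes were studied in the binary case under the name of intersecting codes \cite{CL}, and they are used in secret sharing \cite{M}. By \cite{ABNgeo,Tang}, they correspond to the strong blocking sets of \cite{DGMP}, that is, to the sets of points of a projective space which contain a spanning subset of each hyperplane.

The basic problem is to estimate the least length $m(k,q)$ of a minimal code of dimension $k$ over $\F_q$. Random constructions \cite{ABN,BDGP} give
\begin{equation}\label{eq:upper}
m(k,q)\leq\frac{2(q+1)k}{\log_q\big(q^4/(q^3-q+1)\big)}.
\end{equation}
In the other direction, $m(k,q)\geq(q+1)(k-1)$ by \cite{3CB}. Scotti \cite{Scotti}, and independently Bishnoi, D'haeseleer, Gijswijt and Potukuchi \cite{BDGP}, improved this for large $k$ by means of the MRRW bound. In the form given in \cite[Theorem A]{Scotti}, the result is
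$$\liminf_{k\to\infty}\frac{m(k,q)}{k}\geq q+\varepsilon(q),\qquad 1.52<\varepsilon(q)\leq\sqrt2+\tfrac12 .$$
It is still quoted as the best known lower bound in the recent paper \cite{BK}.

\medskip

Here we replace $\varepsilon(q)$ by a quantity which is almost linear in $q$, and which depends on the subfields of $\F_q$. Put
$$\theta(q)=\min\Big\{\frac1r+\frac1s \;\Big|\; r,s\in\mathbb N,\ q=r^s\Big\}.$$

\medskip

\noindent\textbf{Theorem A.} There are absolute constants $c,C>0$ such that, for every prime power $q$ and every $k\geq C\theta(q)^{-2}$,
$$m(k,q)\geq\big(q+c\,\theta(q)\,q\big)\cdot k.$$

\medskip

Distinguishing whether $r\leq\sqrt{\log q}$ or not gives $\theta(q)\geq\log\log q/(2\log q)$ for every $q$. Moreover $\theta(2^h)\geq1/2$ when $h$ is prime, and $\theta(p^h)\geq1/h$ for every prime $p$. So the earlier bound is improved by a constant factor for large fields of the first kind, and for large fields of bounded degree $h$. Our constant $c$ is very small, and for small $q$ the numerical bounds of \cite{BDGP,Scotti} remain better.

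The proof uses only two consequences of minimality: the minimum distance is about $qk$ or more, and every hyperplane section has rank close to $k$. Our second result shows that $\theta(q)$ is the right order of magnitude for these hypotheses.

\medskip

\noindent\textbf{Theorem B.} There is an absolute constant $C'$ such that, for every $q$ and every $k$ large enough in terms of $q$, there is an $[n,k]_q$-code with $n\leq(1+C'\theta(q))qk$ and the following properties. All its nonzero weights lie between $(q-1)(k-1)+1$ and $n-k+1$, and the columns of a generator matrix lying in any given hyperplane have rank at least $k-2\sqrt k$.

\medskip

We do not claim that these codes are minimal.

Our method does not use linear programming bounds. In a strong blocking set of size close to $qk$, no hyperplane contains much fewer points than the average one. We show that this forces some projection of the set to have many lines with many points. Such lines produce either a hyperplane with too many points, or a subfield which is large and has large index. For this last step we adapt the polynomial method with which Lewko \cite{Lewko} recently proved the Szemer\'edi--Trotter theorem in positive characteristic (see also Miao and Xie \cite{MX}). Subfields are known to play a similar part for small blocking sets \cite{Sz}.

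\bigskip

\noindent\textbf{Outline:} Section 2 collects definitions and known results. Section 3 relates rich lines to subfields. We prove Theorem A in Section 4 and Theorem B in Section 5.

\section{Preliminaries}

Constants implied by $O(\cdot)$ are absolute. Points of $\PG(k-1,q)$ are one-dimensional subspaces of $V=\F_q^k$, and $\dim$ always denotes vector space dimension. The \emph{rank} of a set of points $W$ is the dimension of its span $\spn W$.

\subsection{Minimal codes and strong blocking sets}

An $[n,k]_q$-code is a $k$-dimensional subspace of $\F_q^n$. Deleting zero or proportional columns of a generator matrix preserves minimality. The columns of a shortest minimal code therefore form a set $S$ of $n$ points of $\PG(k-1,q)$, and its nonzero weights are the numbers $|S\setminus H|$, where $H$ is a hyperplane.

\begin{theorem}[\cite{ABNgeo,Tang}]\label{thm:sbs}
The code is minimal if and only if $S\cap H$ has rank $k-1$ for every hyperplane $H$.
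\end{theorem}

\begin{theorem}[{\cite[Theorems 2.8 and 2.14]{3CB}}]\label{thm:known}
A minimal $[n,k]_q$-code has minimum distance at least $(q-1)(k-1)+1$, and $n\geq(q+1)(k-1)$.
\end{theorem}

\subsection{Projections and random subsets}

Let $S$ be a set of points and $X$ a subspace. Two points $u,v\in S\setminus X$ are in the same \emph{class modulo $X$} if $X+u=X+v$. The classes are the points of the projection of $S$ from $X$. We write
$$D_S(X)=\{u\in S\mid u\in X,\text{ or }u\in X+v\text{ for some }v\in S\setminus\{u\}\}.$$
This is the union of $S\cap X$ and of the classes with at least two points, and it grows with $X$ and with $S$. For a set of points $W$ we abbreviate $D_S(\spn W)$ to $D_S(W)$.

A \emph{$\tau$-random} subset contains each element independently with probability $\tau$. We use Harris's inequality \cite{Harris}: an increasing and a decreasing function of such a subset have nonpositive covariance. We also use Pajor's lemma \cite{Pajor}: a finite family $\mathcal F$ of sets shatters at least $|\mathcal F|$ sets. Here $J$ is \emph{shattered} if each of its subsets has the form $U\cap J$ with $U\in\mathcal F$.

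\begin{lemma}\label{lem:tight}
Let $S$ be a finite set and let $D:2^S\to2^S$ preserve inclusion. Call $U\subseteq S$ \emph{tight} for $D$ if $u\in D(U\setminus\{u\})$ for all $u\in U$. If $0<\tau<1$ and $W\subseteq S$ is $\tau$-random, then
$$\sum_{U\text{ tight}}\tau^{|U|}\leq\E\,(1-\tau)^{-|D(W)\setminus W|}.$$
\end{lemma}

\begin{proof}
The left side is the expected number of tight subsets of $W$. Suppose that these shatter $J$. Each $u\in J$ is then the only element of $J$ in some tight $U\subseteq W$, so $J\subseteq D(W\setminus J)$. By Pajor's lemma, the left side is at most
$$\sum_{W'\subseteq S}\ \sum_{J\subseteq D(W')\setminus W'}\Pr[W=W'\cup J]=\sum_{W'\subseteq S}\Pr[W=W']\Big(1+\frac{\tau}{1-\tau}\Big)^{|D(W')\setminus W'|}.\qedhere$$
\end{proof}

\section{Rich lines and subfields}

\subsection{An incidence bound}

The bound of \cite{Lewko} depends on the characteristic, and we need one which depends on the subfields. The interpolation with a slope variable, inequality \eqref{eq:mult} and the count of multiplicities below are taken from \cite{Lewko}. The additional work concerns the inseparable factors of the interpolating polynomial.

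\begin{theorem}\label{thm:incidence}
Let $L$ exceed a suitable absolute constant, and take $m$ points of $\PG(2,q)$. If no subfield of $\F_q$ has order in $[L/4,(m/L)^2]$, then $O(m^2L^{-7/3}+m/L)$ lines contain at least $L$ of the points.
\end{theorem}

\begin{proof}
Dually, we take $m$ lines and count the \emph{rich} points, those on at least $L$ of the lines. Any $j$ rich points lie on at least $jL-\binom j2$ lines. If $L\geq2\sqrt m$, this shows that there are at most $2m/L$ rich points. So assume $L<2\sqrt m$, and put
$$t=\lfloor L/8\rfloor,\qquad e=\lceil mL^{-2/3}\rceil .$$
Then $t\leq m/L$ and $L\leq e\leq\min\{m,(m/L)^2\}$.

Let $p$ be the characteristic and $\K$ the algebraic closure of $\F_q$. Choose coordinates over $\K$ in which the rich points are affine and the lines have equations $y=ax+b$. The cross-ratio of the slopes of four concurrent lines still lies in $\F_q$.

For $G\in\K[x,y,z]$, let $e_G$ be its total degree in $x,y$ and $t_G$ its degree in $z$. Say that $G$ \emph{carries} the line $y=ax+b$ if $G(x,ax+b,a)$ is the zero polynomial. Put $\widehat G(x,w,z)=G(x,w+zx,z)$. The \emph{order} $\kappa(G)$ is the largest power $\kappa$ of $p$ with $\widehat G\in\K[x^\kappa,w,z]$. It is infinite if $\widehat G$ does not involve $x$.

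Suppose that $\widehat G\in\K[x^\kappa,w,z]$. Since $(y-zx)^\kappa=y^\kappa-z^\kappa x^\kappa$, we can write
\begin{equation}\label{eq:form}
G=\sum_{i,j\geq0}\ \sum_{0\leq l<\kappa}\alpha_{ijl}(z)\,x^{\kappa i}y^{\kappa j}(y-zx)^l .
\end{equation}
Different terms involve disjoint sets of monomials in $x,y$. Hence this expression is unique, and its nonzero terms satisfy $i+j\leq e_G/\kappa$ and $l+\deg\alpha_{ijl}\leq t_G$.

\smallskip
\noindent\emph{Step 1: interpolation.}
Let $\mathcal P_{e,t}$ be the space of polynomials with $e_G\leq e$ and $t_G\leq t$, of dimension $\binom{e+2}2(t+1)$. Those carrying all $m$ lines form a subspace $\mathcal V$ of codimension at most $m(e+1)$, so $\mathcal V\neq0$. Write each nonzero $F\in\mathcal V$ as $F_1F_2$, where $F_1$ collects the irreducible factors of order at least $L/2$. Let $e_1,t_1$ be the two degrees of $F_1$.

By \eqref{eq:form}, $F_1$ lies in a fixed space of dimension at most $(2e/L+1)^2(t+1)^2\leq e^2$, while $F_2\in\mathcal P_{e-e_1,t-t_1}$. Finitely many varieties of dimension less than $\dim\mathcal V$ cannot cover $\mathcal V\setminus\{0\}$. So we can fix $F$ with
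$$\dim\mathcal P_{e,t}-\dim\mathcal P_{e-e_1,t-t_1}\leq m(e+1)+e^2\leq2m(e+1).$$
The left side is at least $t_1\binom{e+2}2$, and at least $(t+1)e_1(e+1)/2$. Therefore
\begin{equation}\label{eq:small}
t_1\leq4L^{2/3},\qquad e_1\leq32m/L .
\end{equation}

\smallskip
\noindent\emph{Step 2: multiplicities.}
Let $G$ range over the distinct irreducible factors of $F$. Every line is carried by one of them. For a rich point $P=(x_P,y_P)$, let $\mu_G(P)$ be the order of vanishing of $G(x_P+u,y_P+zu,z)$ at $u=0$. The coefficient of $u^j$ has degree at most $t_G+j$ in $z$, and vanishes at the slope of each line through $P$ carried by $G$. Thus
\begin{equation}\label{eq:mult}
G\text{ carries at most }\mu_G(P)+t_G\text{ lines through }P.
\end{equation}
If $\mu_G(P)=\infty$, then $y-y_P-z(x-x_P)$ divides $F$. We discard these points, of which there are at most $t$. For any other $P$, choose a factor $G_P$ with $\mu_G(P)$ maximal. This maximum is positive, so $\kappa(G_P)$ is finite and divides it. Put
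$$\beta(P)=\sum_G\mu_G(P)-\kappa(G_P)\geq0 .$$

View the $\widehat G$ with $e_G>0$ as curves in the $(x,w)$-plane over $\K(z)$. Two of them meet at $(x_P,y_P-zx_P)$ with multiplicity at least $\min\{\mu_G(P),\mu_{G'}(P)\}$. If $\kappa=\kappa(G)$ is finite, write $\widehat G=g(x^\kappa,w)$, and let $g'$ be the derivative of $g$ in its first argument. Then $g'(x^\kappa,w)$ is nonzero and coprime to $\widehat G$, and the two meet at that point with multiplicity at least $\mu_G(P)-\kappa$. B\'ezout's theorem gives $\sum_P\beta(P)\leq(\sum_Ge_G)^2\leq e^2$.

We discard the at most $4e^2/L=O(m^2L^{-7/3})$ points with $\beta(P)\geq L/4$. For each remaining point, \eqref{eq:mult} shows that $\kappa(G_P)\geq L/2$ and that $G_P$ carries at least $L/2$ lines through $P$. In particular $G_P$ divides $F_1$ and involves $z$.

\smallskip
\noindent\emph{Step 3: factors of large order.}
Fix such a factor $G$, of order $\kappa$. We count the remaining points with $G_P=G$. By \eqref{eq:form},
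$$G=\Gamma\big(x^\kappa,y^\kappa,z^{\kappa'},(y-zx)^{\kappa'}\big),$$
where $\Gamma(X,Y,Z,W)$ has degree at most $d=\lfloor e_G/\kappa\rfloor$ in $X,Y$ and at most $t_G$ in $Z,W$, and $\kappa'$ is the largest power of $p$ that \eqref{eq:form} allows. We have $d\geq1$ and $\kappa'\leq t_G<\kappa$. Put $\rho=\kappa/\kappa'>1$. By uniqueness in \eqref{eq:form}, $\Gamma$ is irreducible. By maximality of $\kappa$ and $\kappa'$, its partial derivatives satisfy $(\Gamma_X,\Gamma_Y)\neq(0,0)$ and $(\Gamma_Z,\Gamma_W)\neq(0,0)$.

Let $\Sigma$ be the variety of all $(X,Y,x',y')\in\K^4$ for which $\Gamma(X,Y,Z,y'-Zx')$ vanishes identically in $Z$. Each point $P$ under consideration gives a point $(x_P^\kappa,y_P^\kappa,x_P^{\kappa'},y_P^{\kappa'})$ of $\Sigma$, which satisfies
\begin{equation}\label{eq:graph}
X=(x')^\rho,\qquad Y=(y')^\rho .
\end{equation}
Only finitely many points of $\Sigma$ satisfy \eqref{eq:graph}, because the coefficients of $G$ as a polynomial in $z$ have no common factor.

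\emph{Suppose first that the projection of $\Sigma$ to the $(X,Y)$-plane is not dense.} A fibre is finite unless $\Gamma(X,Y,\cdot,\cdot)=0$, which happens for finitely many $(X,Y)$. So each component of $\Sigma$ either projects to one point, and then accounts for at most one $P$, or is a curve.

Embed $\mathbb P^2\times\mathbb P^2$ by the forms of bidegree $(d,t_G)$. The image has degree $6d^2t_G^2$, and $\Sigma$ is open in a linear section of it. By the B\'ezout inequality \cite[Example 8.3.6]{Fulton}, the degrees of the components of $\Sigma$ sum to at most $6d^2t_G^2$. On each curve, one of the equations \eqref{eq:graph} is nontrivial, and it is given by a form of degree $\lceil\kappa/t_G\rceil\leq2\kappa/t_G$. Hence there are at most $12d^2t_G\kappa\leq24e_G^2t_G/L$ points $P$. By \eqref{eq:small}, the sum over $G$ is $O(m^2L^{-7/3})$.

\emph{Suppose now that the projection is dense.} Over the algebraic closure of $\K(X,Y)$, the polynomial $\Gamma$ then has a factor $W-\alpha-\alpha'Z$. Being irreducible over $\K(X,Y)$, it is a scalar times a product of conjugates of this factor. For a polynomial $H$ write
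$$H|_P=H\big(x_P^\kappa,\,y_P^\kappa,\,Z,\,y_P^{\kappa'}-Zx_P^{\kappa'}\big)\in\K[Z],$$
so that $\Gamma|_P=0$. We claim that $\Gamma_W|_P=0$ or $\Gamma_X|_P=\Gamma_Y|_P=0$.

Assume not, and choose $Z_0$ with $\Gamma_W|_P(Z_0)\neq0$. By Hensel's lemma, $\Gamma=0$ has a solution $W=\omega$ in $\K[[X-x_P^\kappa,Y-y_P^\kappa,Z-Z_0]]$ which reduces to $y_P^{\kappa'}-Zx_P^{\kappa'}$ at $(X,Y)=(x_P^\kappa,y_P^\kappa)$. It annihilates one of the linear factors of $\Gamma$, so it has degree at most one in $Z$. Differentiating in $X$ and $Y$ gives
$$\Gamma_X|_P=\omega_1\,\Gamma_W|_P,\qquad\Gamma_Y|_P=\omega_2\,\Gamma_W|_P,$$
where $\omega_1,\omega_2\in\K[Z]$ have degree at most one and are not both zero.

If $G$ carries a line $y=ax+b$ through $P$, then $\Gamma(X,a^\kappa X+b^\kappa,a^{\kappa'},b^{\kappa'})=0$. Differentiating in $X$ shows that $a^{\kappa'}$ is a root of $(\omega_1+Z^\rho\omega_2)\Gamma_W|_P$. So at least $L/2-t\geq3L/8$ of these numbers are roots of $\omega_1+Z^\rho\omega_2$. If $\omega_1$ and $\omega_2$ were proportional, there would be at most two roots. Hence $Z\mapsto Z^\rho$ agrees on the roots with a M\"obius transformation, and fixes their cross-ratios. The cross-ratios of our numbers thus lie in $\F_\rho\cap\F_q$. This field has at least $3L/8-3\geq L/4$ elements and at most $\rho\leq e\leq(m/L)^2$, against the hypothesis. The claim follows.

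If $\Gamma_W|_P=0$, then differentiating $\Gamma|_P=0$ gives $\Gamma_Z|_P=0$ as well. So in every case $H|_P=0$ for some nonzero partial derivative $H$ of $\Gamma$. The resultant of $\Gamma$ and $H$ with respect to $W$ is nonzero, has degree at most $2dt_G$ in $X,Y$, and vanishes at $(x_P^\kappa,y_P^\kappa,Z)$ for all $Z$. Taking $\kappa$-th roots of coefficients, we find that all the points $P$ lie on a curve of degree $\Delta\leq8dt_G$.

At most $\Delta$ of our lines are components of this curve, and each has at most $m$ rich points. Every other line meets it at most $\Delta$ times. So the curve contains at most $2m\Delta/L\leq32me_Gt_G/L^2$ rich points. By \eqref{eq:small}, the sum over $G$ is again $O(m^2L^{-7/3})$.
\end{proof}

We need a weighted form of this bound.

\begin{lemma}\label{lem:weighted}
Let $N$ exceed a suitable absolute constant, and suppose that no subfield of $\F_q$ has order in $[N/640,r)$. Let $\nu$ be a probability measure on $\PG(2,q)$. On each line $\ell$ of some family, let $A_\ell\subseteq\ell$ satisfy $r^{-1/3}\leq\nu(A_\ell)\leq1/N$, and $\nu(u)\leq\nu(A_\ell)/N$ for all $u\in A_\ell$. Then $\sum_\ell\nu(A_\ell)^2=O(N^{-1/3})$.
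\end{lemma}

\begin{proof}
Let $P_i$ be the set of points of weight in $(2^{-i-1},2^{-i}]$, and $\pi_i=\nu(P_i)$. Consider the lines with $2^{-j-1}<\nu(A_\ell)\leq2^{-j}$. Necessarily $N/2\leq2^j\leq r^{1/3}$.

Fewer than $8\cdot2^j$ of them get half of $\nu(A_\ell)$ from points of weight at most $4^{-j}/100$. Indeed, these points on $8\cdot2^j$ such lines would have total weight at least $2-32/100$. Summed over $j$, these lines contribute $O(1/N)$.

Each other line gets half of $\nu(A_\ell)$ from the sets $P_{j+b}$ with $N/2\leq2^b\leq100\cdot2^j$. Since $\sum_b(2^b/N)^{-1/10}\leq20$, for some such $b$ it contains at least
$$L_b=\tfrac1{80}N^{1/10}2^{9b/10}\geq N/160$$
points of $P_{j+b}$. Now $|P_{j+b}|\leq2^{j+b+1}\pi_{j+b}$, so $|P_{j+b}|/L_b\leq160\cdot2^{11j/10}\pi_{j+b}$. The square of this is less than $2^{3j}\leq r$, and Theorem \ref{thm:incidence} applies. The lines with given $j$ and $b$ therefore contribute
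$$O\big(\pi_{j+b}^2N^{-7/30}2^{-b/10}+\pi_{j+b}2^{-9j/10}\big).$$
As $\sum_i\pi_i=1$, the sum over $j$ and $b$ is $O(N^{-1/3})$.
\end{proof}

\subsection{Sets with many rich lines}

The next statement is of Sylvester--Gallai type. Letting a subspace grow by random points is a familiar device for such rank bounds; see \cite{BDSS} for related results over prime fields.

\begin{proposition}\label{prop:SG}
For every $\zeta>0$ there are $\eta>0$ and $L_0$ with the following property. Let $L\geq L_0$, and let $Y\subseteq\PG(k-1,q)$ be a nonempty set in which at least $\zeta|Y|^2$ ordered pairs span a line containing at least $L$ points of $Y$. Let $r$ be the least order of a subfield of $\F_q$ such that $r\geq\eta^3L$. Then some subspace of dimension at most $2+16\zeta^{-2}\log_r|Y|$ contains at least $\eta|Y|$ points of $Y$.
\end{proposition}

\begin{proof}
Choose $\eta\leq1/640$ with $9\eta+6\eta^{1/3}\leq\zeta^2/2$, and then $L_0$ large in terms of $\eta$. Note that $r$ exists, since $L\leq q+1$. Put $L'=\eta L$, and call the pairs in the statement \emph{rich}.

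For a subspace $X$ and $v\in Y$, let $\phi(X,v)$ be the size of the class of $v$ in $Y$ modulo $X$, or $|Y|$ if $v\in X$. It grows with $X$. Let $\Phi(X)\in[0,\log|Y|]$ be the average of $\log\phi(X,v)$. Suppose that every subspace of dimension at most $\dim X+2$ contains fewer than $\eta|Y|$ points of $Y$. We shall find $u,v$ with
\begin{equation}\label{eq:growth}
\Phi(X+u+v)\geq\Phi(X)+\tfrac18\zeta^2\log r .
\end{equation}
Iterating this from $X=0$ proves the proposition.

Take $u,v,v'\in Y$ independently and uniformly. The pairs $(u,v)$ and $(u,v')$ are both rich with probability at least $\zeta^2$, by Cauchy--Schwarz. The three points are dependent modulo $X$ with probability at most $3\eta$. When they are independent, put $\Pi=X+u+v+v'$. Let $\nu$ be the image of the uniform measure on $Y\cap\Pi\setminus X$ in the projective plane of $\Pi/X$, and keep the names $u,v,v'$ for the images. Given $\Pi$, these are three independent samples from $\nu$, conditioned to span the plane.

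Let $X_1$ be any subspace, and $\ell$ a line with at least $L$ points of $Y$ which meets $X_1$ trivially. These points lie in distinct classes modulo $X_1$. At most $L'$ of those classes make up more than a fraction $1/L'$ of $Y\cap(X_1+\ell)\setminus X_1$. A random pair on $\ell$ meets such a class with probability at most $2\eta$. Apply this to $(u,v')$ with $X_1=X$ and with $X_1=X+v$, and to $(u,v)$ with $X_1=X+v'$. Outside the exceptional events, $\nu(u)$ and $\nu(v')$ are at most $\nu(uv')/L'$, and the three differences
$$\nu(uv)-\nu(v),\qquad\nu(uv')-\nu(v'),\qquad\nu(vv')-\nu(v')$$
are at most $1/L'$. Here $uv$ denotes the line through $u$ and $v$. So, with probability at least $\zeta^2-9\eta$, the points are independent modulo $X$ and
\begin{equation}\label{eq:light}
\nu(u),\,\nu(v')\leq\nu(uv')/L',\qquad\nu(uv),\,\nu(uv'),\,\nu(vv')\leq2/L'.
\end{equation}

Fix $\Pi$. Let $\mathcal B$ be the event that three independent samples from $\nu$ span the plane, satisfy \eqref{eq:light}, and have $\nu(uv')\geq r^{-1/4}$. For a line $\ell$ with $r^{-1/4}\leq\nu(\ell)\leq2/L'$, let $A_\ell$ be its set of points of weight at most $\nu(\ell)/L'$. Then $\Pr[\mathcal B]\leq\sum_\ell\nu(A_\ell)^2$. The lines with $\nu(A_\ell)<\eta\nu(\ell)$ contribute at most $2\eta\sum_\ell\nu(A_\ell)\nu(\ell\setminus A_\ell)\leq2\eta$. Lemma \ref{lem:weighted} applies to the others, with $N=\eta^2L$. Hence $\Pr[\mathcal B]\leq3\eta$.

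It remains to account for the conditioning. Let $1-\sigma$ and $1-\tau$ be the largest weights of a point and of a line. The samples span with probability at least $\sigma\tau\geq\tau^2$. If $\tau\geq\eta^{1/3}$, the conditional probability of $\mathcal B$ is therefore at most $3\eta^{1/3}$. If $\tau<\eta^{1/3}$, then $\mathcal B$ requires two samples to lie off the heaviest line. When $\sigma<1/2$, it also requires the third to avoid the heaviest point. So $\Pr[\mathcal B]\leq6\tau^2\sigma$, and the conditional probability is at most $6\eta^{1/3}$.

Thus \eqref{eq:light} holds together with $\nu(uv')<r^{-1/4}$ with probability at least $\zeta^2/2$. In that case
$$\frac{\phi(X+u+v,v')}{\phi(X,v')}=\frac{1-\nu(uv)}{\nu(v')}\geq r^{1/4}.$$
Averaging over $u,v,v'$ gives \eqref{eq:growth}.
\end{proof}

\section{The asymptotic lower bound}

We first isolate the properties of short minimal codes that we use.

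\begin{definition}
A set $S\subseteq\PG(k-1,q)$ is \emph{$\epsilon$-balanced} if $|S|\leq(1+\epsilon)qk$ and, for every hyperplane $H$, the set $S\cap H$ has rank at least $(1-\epsilon)k$ and size at most $\epsilon qk$.
\end{definition}

\begin{theorem}\label{thm:main}
There is an absolute constant $C_0\geq2$ such that the following holds. If $\epsilon\geq1/q$, $k\geq\epsilon^{-2}$ and $\PG(k-1,q)$ contains an $\epsilon$-balanced set, then $q=r^s$ for some integers $r,s\geq1/(C_0\epsilon)$.
\end{theorem}

\begin{proof}[Proof of Theorem A]
Put $\epsilon=\theta(q)/(3C_0)\leq1/4$. For $C$ large we have $k\geq\epsilon^{-2}\geq4/\epsilon$.

Suppose that $\epsilon\geq4/q$ and $m(k,q)\leq(1+\epsilon/2)qk$. By Theorem \ref{thm:known}, a hyperplane contains at most $\epsilon qk/2+k+q\leq\epsilon qk$ points of the corresponding set. By Theorem \ref{thm:sbs}, that set is $\epsilon$-balanced. Theorem \ref{thm:main} gives $\theta(q)\leq2C_0\epsilon$, which is false.

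If $\epsilon<4/q$, then $q$ is bounded, because $\theta(q)\geq1/\log_2q$. For $C$ large, Theorem \ref{thm:known} then gives $m(k,q)\geq(q+\frac12)k\geq(1+\epsilon/8)qk$. So we can take $c=1/(24C_0)$.
\end{proof}

The rest of this section proves Theorem \ref{thm:main}. Its conclusion is trivial for $\epsilon\geq1/C_0$, so we may assume that $\epsilon$ is smaller than any given absolute constant. In particular $q$ is large.

\subsection{A reduction}

\begin{lemma}
It suffices to prove Theorem \ref{thm:main} for sets $S$ such that
\begin{equation}\label{eq:reg}
|D_S(X)|\leq4q\dim X\quad\text{for every subspace }X.
\end{equation}
\end{lemma}

\begin{proof}
Let $n=|S|$, and let $\pi(X)$ be the number of classes modulo $X$. A hyperplane through $X$ contains at least $(1-\epsilon)k-\dim X$ classes, and at most $\pi(X)/q$ on average. Hence $n-\pi(X)\leq2\epsilon qk+q\dim X$, which also holds for $X=V$.

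Choose $X_0$ maximising $n-\pi(X)-2q\dim X$. The maximum is nonnegative, so $\dim X_0\leq2\epsilon k$. Let $S_0$ be the projection of $S$ from $X_0$, and $k_0=k-\dim X_0\geq k/2$. Then $|S_0|\leq n-2q\dim X_0\leq(1+\epsilon)qk_0$. The hyperplane sections of $S_0$ have rank at least $k_0-\epsilon k$ and size at most $\epsilon qk$. So $S_0$ is $2\epsilon$-balanced, and $k_0\geq(2\epsilon)^{-2}$. Finally, for $X\supseteq X_0$, maximality gives
$$|D_{S_0}(X/X_0)|\leq2\big(\pi(X_0)-\pi(X)\big)\leq4q\dim(X/X_0).\qedhere$$
\end{proof}

From now on $S$ is $\epsilon$-balanced and satisfies \eqref{eq:reg}. We write $D=D_S$, $n=|S|$ and
$$\lambda=\frac nq,\qquad\delta=10^{-4},\qquad a=10^4\epsilon,\qquad K=\frac\delta a,\qquad\tau=\frac{5a}q,\qquad w=\tau n=5a\lambda .$$
Averaging over hyperplanes gives $\lambda\geq(1-\epsilon)k$. It follows that $aw\geq10^8$, and we also have $4w\leq k/2$ and $6\leq K\leq q/6$. A class is \emph{big} if it has at least $K$ points.

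\subsection{Big classes}

\begin{lemma}\label{lem:big}
Let $W\subseteq S$ be $\tau$-random. With probability at least $e^{-58aw}$, we have $|W|\leq2w$ and the big classes modulo $\spn W$ contain at least $\delta qw/2$ points in total.
\end{lemma}

\begin{proof}
Let $f$ be a uniformly random linear form on $V$, and $\mu=|S\cap\ker f|$. We estimate $\E z^\mu$ from below and from above at a suitable complex number $z$.

\smallskip
\noindent\emph{Lower estimate.} We have $\E\mu=\lambda$ and $\mu\geq t=\lceil(1-\epsilon)k\rceil$, where $0\leq\lambda-t\leq3\epsilon\lambda$. The polynomial $H(z)=\E z^{\mu-t}$ has modulus at most $1$ on the unit disc. By convexity, $H(1-a)\geq(1-a)^{\lambda-t}\geq e^{-6a\epsilon\lambda}$. Since $\log|H|$ is subharmonic, its mean on the circle $z=1-a+ae^{i\varphi}$ is at least $-6a\epsilon\lambda$. So for some $\varphi\in[\pi/4,\pi/3]$ we have $|H(z)|\geq e^{-144a\epsilon\lambda}$.

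Fix this $z$, and put $\xi=e^{i\varphi}$ and $y=1-\cos\varphi$. Then $y(1-y)\geq1/5$ and $|z|^2=1-2a(1-a)y$, so that $\log|z|=-ay+a^2y(1-y)+O(a^3)$. Therefore
\begin{equation}\label{eq:lowerest}
|\E z^\mu|\geq|z|^\lambda|H(z)|\geq\exp\big(-ay\lambda+a^2\lambda/6\big).
\end{equation}

\smallskip
\noindent\emph{Upper estimate.} If $R\subseteq S$ is $a$-random, then $\E z^\mu=\E_R\E_f\,\xi^{|R\cap\ker f|}$. Fix $R$ and a linear order on it, and put $x=(\xi-1)/q$. We group subsets of $R$ by their lexicographically first basis, as in Tutte's expansion by activities \cite{Tutte}. For independent $T\subseteq R$, let $E(T)$ be the set of $v\in R\setminus T$ spanned by the points of $T$ preceding $v$, and put $g(T)=\xi^{|E(T)|}$. Put $g(T)=0$ for dependent $T$. The sets with first basis $T$ are those between $T$ and $T\cup E(T)$. Hence
$$\E_f\,\xi^{|R\cap\ker f|}=\sum_{A\subseteq R}\frac{(\xi-1)^{|A|}}{q^{\dim\spn A}}=\sum_{T\subseteq R}g(T)x^{|T|}=\sum_{U\subseteq R}g^*(U)\,x^{|U|}(1+x)^{|R|-|U|},$$
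where $g^*(U)=\sum_{T\subseteq U}(-1)^{|U\setminus T|}g(T)$.

Suppose that $u\in U$ and $u\notin D_R(U\setminus\{u\})$. Adding $u$ to a subset of $U\setminus\{u\}$ then raises its rank and brings no other point of $R$ into its span. So $g(T\cup\{u\})=g(T)$ for all $T\subseteq U\setminus\{u\}$, and $g^*(U)=0$. Since $|g^*(U)|\leq2^{|U|}$ and $2|x|/|1+x|\leq5/q$, we obtain
$$\big|\E_f\,\xi^{|R\cap\ker f|}\big|\leq|1+x|^{|R|}\,\Psi(R),\qquad\Psi(R)=\sum_{U\subseteq R\text{ tight for }D_R}(5/q)^{|U|}.$$
The function $\Psi$ is increasing, and $|1+x|\leq1-y/q+1/q^2\leq1$. By Harris's inequality,
$$|\E z^\mu|\leq\exp(-ay\lambda+a\lambda/q)\,\E\Psi(R).$$
With \eqref{eq:lowerest} and $1/q\leq10^{-4}a$, this gives $\E\Psi(R)\geq e^{a^2\lambda/7}=e^{aw/35}$.

\smallskip
\noindent\emph{Conclusion.} Let $W$ be a $(5/q)$-random subset of $R$, so that $W$ is $\tau$-random in $S$. Lemma \ref{lem:tight} gives $\E\Psi(R)\leq\E\exp(6|D_R(W)\setminus W|/q)$. Given $W$, the other points belong to $R$ independently, with probability at most $a$.

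Let $h(W)$ count the points of $S$ lying in $\spn W$ or in a big class modulo $\spn W$. Each of them contributes a factor at most $e^{7a/q}$ to the conditional expectation. Any other class $Q$ contributes only when $j=|Q\cap R|\geq2$, and then $e^{6j/q}\leq1+12j(j-1)/q$. So its factor is at most $\exp(12a^2|Q|(|Q|-1)/q)$. By \eqref{eq:reg}, the sum of $|Q|(|Q|-1)$ over these classes is at most $4qK|W|$. Consequently
$$e^{aw/35}\leq\E\exp\big(7ah(W)/q+48\delta a|W|\big).$$
By \eqref{eq:reg} again, the integrand is at most $e^{29a|W|}$. Since $\E2^{|W|}\leq e^w$, the event $|W|>2w$ contributes at most $e^w(e^{29a}/2)^{2w}\leq1$. The event that $|W|\leq2w$ and $h(W)<\delta qw$ contributes at most $e^{103\delta aw}$. As $aw\geq10^8$, the remaining event contributes at least $1$, so it has probability at least $e^{-58aw}$. On that event $\spn W\neq V$, so $\spn W$ contains at most $\epsilon qk\leq\delta qw/2$ points of $S$.
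\end{proof}

\subsection{From big classes to rich lines}

We next show that a single point is often enough to create big classes. Call $u\in S\setminus X$ \emph{$\gamma$-good for $X$} if at least $\gamma q$ points lie in big classes modulo $X+u$ which are not classes modulo $X$.

\begin{lemma}\label{lem:good}
There are absolute constants $\beta,\gamma>0$ and a subspace $X$ with $\dim X\leq2w$ for which at least $\beta n$ points are $\gamma$-good.
\end{lemma}

\begin{proof}
For each $W\subseteq S$ fix a basis $T\subseteq W$ of $\spn W$. Represent the points of a class $Q$ modulo $\spn W$ by vectors which are congruent modulo $\spn W$. The \emph{support} of $Q$ is the set of $u\in T$ having a nonzero coefficient in the difference of two of these vectors. For $T'\subseteq T$, the set $Q$ is a class modulo $\spn{T'}$ exactly when $T'$ contains its support. The \emph{load} $l(u)$ of $u\in T$ is the total size of the classes whose support contains $u$.

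We first bound the loads. Let $W$ and $W^*$ be independent $\tau$-random subsets of $S$. Let $U\subseteq W$ be the union of the supports of the classes modulo $\spn W$ that meet $W^*$. If $u$ is in the support of $Q$ and $v\in Q\cap W^*$, then $u\in v+\spn{U\setminus\{u\}}+v'$ for some $v'\in Q$, and $v'\neq u$. So $U$ is tight for the map $A\mapsto D(W^*\cup A)$. For fixed $W^*$, the expectation of $2^{|U|}$ is thus at most the sum of $(2\tau)^{|U'|}$ over all tight sets $U'$. If $W'$ is $2\tau$-random and independent of $W^*$, then Lemma \ref{lem:tight} and \eqref{eq:reg} give
$$\E\,2^{|U|}\leq\E\exp\big(60a(|W^*|+|W'|)\big)\leq e^{200aw}.$$
By the inequalities of Jensen and Markov, $\E[\,|U|\mid W]$ exceeds $400aw$ with probability at most $e^{-77aw}$. On the other hand,
$$\E[\,|U|\mid W]=\sum_{u\in T}\big(1-(1-\tau)^{l(u)}\big)\geq\frac12\sum_{u\in T}\min\{1,\tau l(u)\}.$$
So there is an event $\mathcal E$, of probability at least $e^{-59aw}$, on which $W$ is as in Lemma \ref{lem:big} and
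\begin{equation}\label{eq:loads}
\sum_{u\in T}\min\{1/\tau,l(u)\}\leq160qw .
\end{equation}

Fix $W$ in $\mathcal E$ and put $M=10^8$, so that $Mq\leq1/\tau$. Let $B$ be the set of $u\in T$ with $l(u)>Mq$. By \eqref{eq:loads}, $|B|\leq160w/M$. The big classes with support inside $B$ lie in $D(B)$, so they contain at most $640qw/M\leq\delta qw/8$ points. By \eqref{eq:loads}, the classes whose support has more than $M$ elements outside $B$ also contain at most $\delta qw/8$ points. This leaves at least $\delta qw/4$ points in big classes whose support has between $1$ and $M$ elements outside $B$.

A $(1/M)$-random subset of $T\setminus B$ meets each such support exactly once with probability at least $1/(3M)$. So for some $J\subseteq T\setminus B$, at least $\delta qw/(12M)$ points lie in big classes whose support meets $J$ exactly once. If that element is $u$, and $X=\spn{T\setminus J}$, the class is a class modulo $X+u$ but not modulo $X$. Each $u\in J$ accounts for at most $Mq$ points, and $|J|\leq2w$. With $\gamma=\delta/(48M^2)$, it follows that at least $j=\lceil\gamma w\rceil$ points of $J$ are $\gamma$-good for $X$.

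Thus every $W$ in $\mathcal E$ is the disjoint union of a set $W_0$ with $|W_0|\leq2w$ and of $j$ points which are all $\gamma$-good for the span of one subset of $W_0$. If no subspace of dimension at most $2w$ had $\beta n$ good points, summing over $W_0$ would give
$$\Pr[\mathcal E]\leq4^w\,\frac{(\beta n)^j}{j!}\Big(\frac\tau{1-\tau}\Big)^j\leq4^w\Big(\frac{2e\beta}\gamma\Big)^{j}.$$
For a small absolute constant $\beta$, this is less than $e^{-w}$, a contradiction.
\end{proof}

\begin{lemma}\label{lem:rich}
There are an absolute constant $\alpha>0$, a subspace $X'$ with $\dim X'\leq k/2$, and a set $P\subseteq S\setminus X'$ projecting injectively from $X'$, with the following properties. Identify $P$ with its projection. For $u\in P$, let $N(u)$ be the set of $v\in P\setminus\{u\}$ such that the line $uv$ contains at least $K/2$ points of $P$. Then, for all $u\in P$ and all lines $\ell$,
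$$|N(u)|\leq8q,\qquad\Big|\bigcup_{v\in\ell\cap P}N(v)\Big|\leq16q,\qquad\sum_{v\in P}|N(v)|\geq\alpha qn .$$
\end{lemma}

\begin{proof}
Take $X$ from Lemma \ref{lem:good}, and choose $X'\supseteq X$ maximising $|D(X')|-8q\dim X'$. By \eqref{eq:reg}, $\dim X'\leq2\dim X\leq4w$ and $|D(X')|\leq80an$. Let $P=S\setminus D(X')$. Maximality gives
\begin{equation}\label{eq:local}
|P\cap D(X'+X_1)|\leq8q\dim X_1\quad\text{for every subspace }X_1.
\end{equation}
Since $K/2\geq3$, we have $N(u)\subseteq D(X'+u)$, and the first two inequalities follow.

Consider the pairs $(u,v)$ in which $u\in P$ is $\gamma$-good for $X$, and $v$ lies in a big class $Q$ modulo $X+u$ which is not a class modulo $X$. There are at least $(\beta-80a)\gamma qn$ of them. For such a pair, some $v'\in Q$ is not equivalent to $v$ modulo $X$. Then $u\in X+v+v'$, so $u\in D(X'+v)$. By \eqref{eq:local}, each $v$ occurs in at most $8q$ pairs.

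Hence at most $640aqn$ pairs have $v\notin P$, and at most twice as many have more than half of $Q$ outside $P$. In every other pair, $X'+u+v$ contains at least $K/2$ points of $P$, so $v\in N(u)$. As $a$ is small, we can take $\alpha=\beta\gamma/2$.
\end{proof}

\subsection{End of the proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Take $X'$ and $P$ from Lemma \ref{lem:rich}. Below, $c_1,c_2,C_1$ are positive absolute constants. Let $\ell$ range over the lines with at least $K/2$ points of $P$, and write $|\ell|$ for that number. Put
$$\Delta_\ell=\sum_{v\in\ell\cap P}|N(v)|=\sum_{u\in P}|N(u)\cap\ell|.$$
The last sum has at most $16q$ nonzero terms. We also have
$$\sum_\ell|\ell|^2\leq2\sum_v|N(v)|\leq16qn,\qquad\sum_\ell|\ell|\Delta_\ell\geq\sum_v|N(v)|^2\geq\alpha^2q^2n .$$
Two applications of Cauchy--Schwarz give
$$\sum_\ell\sum_u|N(u)\cap\ell|^2\geq\frac1{16q}\sum_\ell\Delta_\ell^2\geq\frac{\alpha^4q^2n}{256}.$$
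The terms with $|N(u)\cap\ell|\leq\alpha^2|\ell|/400$ contribute at most $\alpha^4q^2n/625$. In every other term, $|N(u)\cap\ell|\geq L$, where $L=\alpha^2K/800$ is an absolute constant times $1/\epsilon$. Since $|N(u)|\leq8q$, there are at least $c_1n$ points $u$ for which at least $c_1q^2$ ordered pairs in $N(u)$ span a line with at least $L$ points of $N(u)$.

Apply Proposition \ref{prop:SG} to these sets $N(u)$, with $\zeta=c_1/64$. The number $r$ is the same for all of them, and $r\geq\eta^3L$ is at least an absolute constant times $1/\epsilon$. Write $q=r^s$. For each such $u$ we get a set $F_u\subseteq N(u)$ with $|F_u|\geq c_2q$, where $c_2\leq1$, whose rank modulo $X'$ is at most $C_1s$.

Each point lies in at most $8q$ of the sets $F_u$. So if $F\subseteq P$ has at most $\epsilon qk$ points, some $F_u$ meets it in at most $8q|F|/(c_1n)\leq c_2q/2$ points. Choosing greedily, we find at most $3\epsilon k/c_2$ sets $F_u$ whose union has more than $\epsilon qk$ points. As $S$ is $\epsilon$-balanced, this union lies in no hyperplane. Therefore
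$$k\leq\dim X'+3C_1s\epsilon k/c_2 .$$
Since $\dim X'\leq k/2$, we obtain $s\geq c_2/(6C_1\epsilon)$.
\end{proof}

\section{Short codes from subgeometries}

We now show that the subfields in Theorem \ref{thm:main} are a real obstruction. Unions of subgeometries were used in \cite{BCMP} to build small strong blocking sets in $\PG(3,r^3)$. We take a random union in high dimension.

\begin{proof}[Proof of Theorem B]
Write $q=r^s$ with $\theta(q)=1/r+1/s$. If $s\leq3$, then $\theta(q)\geq1/3$, and a shortest minimal code will do, by \eqref{eq:upper} and Theorems \ref{thm:sbs} and \ref{thm:known}. So let $s\geq4$.

Let $B\subseteq\F_r^{s+1}$ be a set of representatives for the points of $\PG(s,r)$, so that $|B|\leq(1+2/r)q$. Put $N=\lceil(1+4/s)k\rceil$, and choose linear maps $A_1,\dots,A_N:\F_q^{s+1}\to\F_q^k$ independently and uniformly. As columns take the vectors $A_ib$ with $b\in B$. For large $k$, the length is $n=N|B|\leq(1+5\theta(q))qk$.

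Let $f$ be a nonzero linear form. The $\F_r$-linear map $fA_i:\F_r^{s+1}\to\F_q$ has a nonzero kernel, so $f$ vanishes on a column of each block $A_iB$. Hence its weight is at most $n-k$. If $fA_i\neq0$, that kernel is a proper subspace, and $f$ is nonzero on at least $r^s=q$ columns of the block. The probability that some $f$ has $fA_i=0$ for at least $2k/s$ indices is at most $q^k2^Nq^{-2k}$. This tends to $0$, because $q\geq16$ and $N\leq2k$. Otherwise, every nonzero weight is at least $(N-2k/s)q\geq qk$.

Finally, choose one column from each of the first $k$ blocks. There are at most $q^{2k}$ choices, and each gives a uniformly random $k\times k$ matrix. A union bound over $j$-dimensional subspaces shows that such a matrix has corank at least $j$ with probability at most $4q^{-j^2}$. So, with probability tending to $1$, all these matrices have rank at least $k-2\sqrt k$. Every hyperplane contains the columns of one of them.
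\end{proof}

When $r$ and $s$ are large, the points of this code form an $O(1/r+1/s)$-balanced set for all large $k$. So Theorem \ref{thm:main} is best possible up to the value of $C_0$. This leaves the following problem.

\begin{question}
Is there an absolute constant $c>0$ such that $\liminf_{k\to\infty}m(k,q)/k\geq(1+c)q$ for every $q$?
\end{question}

By Theorem A, only the fields of order $r^s$ with both $r$ and $s$ large remain to be treated. By Theorem B, a positive answer for these would have to distinguish hyperplane sections of rank $k-1$ from sections of rank $k-2\sqrt k$.

\end{document}
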